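# Limits of the Spherically Constrained Least Squares Reformulation: Stackelberg Prediction Games with Provider-Specific Cost Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The Stackelberg prediction game with least squares loss (SPG-LS) models regression on strategically modified data. When all data providers share one quadratic manipulation cost, it reduces to spherically constrained least squares (SCLS) and can be approximated in nearly linear time. We study how much of this survives when the providers' cost matrices agree only up to a factor $1+h$, where $0<h\le1$. For normalized data with $n$ features and $h\ge n^{-O(1)}$, a linearized SCLS method reaches additive error $O(h\sqrt{h+1/n})$ in polynomial time. We prove that improving this error by a factor $n^{\delta}$ is NP-hard for every $\delta>0$. Under the exponential time hypothesis (ETH), it is optimal up to a polylogarithmic factor. For fixed $h$ and accuracy $\epsilon$, we give a randomized approximation scheme whose running time exponent is $O(1+h^2/\epsilon)$ as $n\to\infty$. This order is optimal under randomized Gap-ETH. Both lower bounds hold for diagonal cost matrices with only two distinct diagonal entries.

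## 1. Introduction

People who are scored by a predictive model have reason to adjust the data they report. The Stackelberg prediction game of Brückner & Scheffer (2011) describes this situation. A learner announces a model, and each data provider modifies its features, weighing the cost of the change against the benefit of a better prediction.

The least squares version of the game is nonconvex but tractable. Bishop et al. (2020) solved it by bisection over semidefinite programs (SDPs). Wang et al. (2021) reduced it to one second order cone program. Wang et al. (2022) then found a change of variables that turns it into an SCLS problem, so that an $\epsilon$ optimal solution costs $\tilde O(N/\sqrt\epsilon)$ operations on data with $N$ nonzero entries. Later work treats the statistical error of this reformulation (Li & Liu, 2024) and an ADMM solver for it (Wei et al., 2026).

The change of variables requires all providers to have the same cost. In practice, one applicant may find it slightly easier to misstate income, and another to misstate debt. Cost matrices that distinguish between features are common in strategic regression (e.g., Kaur et al., 2026). The closest hardness result we know is that of Sundaram et al. (2021), who showed that individual costs make an otherwise tractable strategic classification problem NP-hard. It concerns the 0-1 loss. Here we ask what accuracy remains achievable for least squares when the costs are nearly equal.

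In this paper, we let the cost matrices differ by a factor of at most $1+h$, with $0<h\le 1$. We measure additive error in the mean squared loss on normalized data (Assumption 2.1). Ignoring the differences and solving the SCLS can lose $\Theta(h)$. The accuracy that polynomial time allows turns out to be governed by
$$\epsilon_*=h\sqrt{h+1/n},$$
which has order $h^{3/2}$ when $h\ge1/n$. Our contributions are the following.

- Error $n^{-\delta}\epsilon_*$ is NP-hard to achieve, for every fixed $\delta>0$ and every efficiently computable $h=h(n)$. Under ETH, error $\epsilon_*/(\log_2n)^{30}$ is also impossible in polynomial time (Theorem 3.3).
- A randomized, factorization free method achieves error $O(\epsilon_*)$ in $\tilde O(N/\epsilon_*)$ operations (Theorem 4.4).
- For fixed $h$ and $\epsilon$ and large $n$, error $\epsilon$ is achievable in randomized time $N^{O(1+h^2/\epsilon)}$ (Theorem 4.7). Under randomized Gap-ETH, time $N^{\Omega(h^2/\epsilon)}$ is necessary once $\epsilon/h^2$ is below a constant (Theorem 3.5).

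Several tools are borrowed. The first reduction starts from Nesterov's (2003) encoding of the clique number as a cubic form. The second uses the standard device of enumerating assignments block by block, together with the Gaussian sign identity familiar from Goemans & Williamson (1995). The approximation scheme draws on covering arguments (Bomze & de Klerk, 2002; Brandão & Harrow, 2015) and on the idea of refining an SDP until independent rounding works (Barak et al., 2011).

## 2. Preliminaries

There are $m$ providers and $n\ge2$ features. Provider $i$ has features $x_i\in\mathbb R^n$, a true label $y_i$, a desired label $z_i$ and a cost matrix $A_i\succ0$. Given the learner's model $w$, it reports the minimizer of
$$(w^\top\hat x-z_i)^2+(\hat x-x_i)^\top A_i(\hat x-x_i).$$
With $C_i=A_i^{-1}$, this minimizer is $x_i+\frac{z_i-x_i^\top w}{1+w^\top C_iw}C_iw$. The learner therefore minimizes
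$$F(w)=\frac1m\sum_{i=1}^m\left(\frac{x_i^\top w-z_i}{1+w^\top C_iw}+z_i-y_i\right)^2.\tag{1}$$
We write $F^*=\inf F$, and call $w$ *$\epsilon$ optimal* if $F(w)\le F^*+\epsilon$.

**Assumption 2.1.** For all $i$ we have $\|x_i\|\le1$, $|y_i|\le 1$, $|z_i|\le1$, and $C_i=I+hE_i$ with $0\preceq E_i\preceq I$. The number $h\in(0,1]$ is called the *spread*.

This assumption is in force throughout. Any game with $\gamma I/(1+h)\preceq A_i\preceq\gamma I$ can be brought to this form. One replaces $x_i$ by $\sqrt\gamma x_i$ and $A_i$ by $A_i/\gamma$, and then divides all features and labels by a common factor, which only rescales $F$.

Let $X$ have rows $x_i^\top$. Let $N$ be $m+n$ plus the number of nonzero entries of $X,E_1,\dots,E_m$. A *two-price instance* has $C_i=I+\eta\,\mathrm{Diag}(\mathbf 1_{S_i})$ for one number $\eta\in(0,h]$ and sets $S_i\subseteq[n]$. We call $S_i$ the *cheap features* of provider $i$.

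Constants in $O(\cdot)$ are absolute unless stated otherwise. Randomized algorithms succeed with probability at least $2/3$. The reductions produce rational data, and the upper bounds count arithmetic operations.

### 2.1 SCLS Reformulation

Suppose all $C_i=I$. Wang et al. (2022) substitute
$$\tilde w=\frac{2w}{1+\|w\|^2},\qquad\tilde\alpha=\frac{\|w\|^2-1}{\|w\|^2+1}.$$
Then $mF(w)=\|\frac12X\tilde w+\frac12(1+\tilde\alpha)z-y\|^2$, and $(\tilde w,\tilde\alpha)$ lies on the unit sphere. Their running time comes from the following result.

**Lemma 2.2** (Hazan & Koren, 2016; Ho-Nguyen & Kılınç-Karzan, 2017). *Let $q$ be a quadratic whose Hessian and linear term have norm $O(1)$. With high probability, an $\epsilon$ optimal point of $q$ on the unit sphere can be found with $\tilde O(1/\sqrt\epsilon)$ Hessian-vector products and vector operations.*

The cited results are stated for the ball. For the sphere, subtract a multiple of $\|v\|^2$ to make $q$ concave, solve over the ball, and take the better endpoint of any chord through the solution.

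### 2.2 Complexity Hypotheses

ETH implies that the clique number of a graph on $\nu$ vertices cannot be computed in time $2^{o(\nu)}$ (Impagliazzo et al., 2001).

Randomized Gap-ETH (Dinur, 2016; Manurangsi & Raghavendra, 2017) concerns 3-CNF formulas with $\nu$ variables and $O(\nu)$ clauses. It asserts that randomized time $2^{\Omega(\nu)}$ is needed to distinguish satisfiable formulas from those in which every assignment violates a certain constant fraction of the clauses. The standard linear size reductions to Max-Cut, with degree reduction by expanders (Papadimitriou & Yannakakis, 1991), give the form we use.

**Lemma 2.3.** *Under randomized Gap-ETH, there are constants $\Delta,\beta,c_1>0$ with the following property. Given a graph with $\nu$ vertices and maximum degree at most $\Delta$, no randomized algorithm estimates its maximum cut within $\beta\nu$ in time $O(2^{c_1\nu})$.*

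## 3. Main Results

This section proves the two lower bounds. In each case we first construct the game and analyze it in lemmas, and then state the theorem.

### 3.1 The Accuracy Limit for Polynomial Time

The idea is to let features of size about $\sqrt{h+1/n}$ interact with cost differences of size about $h$. Their product is a cubic term of size about $\epsilon_*$. The features cannot be much larger, because the learner would then avoid them.

Let $H$ be a graph with $\nu$ vertices and clique number $\omega$. Put $D=3\binom\nu2$ and let $n\ge D$. The first $D$ coordinates of $w\in\mathbb R^n$ form the *core*. They are named $u_e^0,u_e^+,u_e^-$, where $e=\{i<j\}$ runs over all pairs of vertices. The other coordinates form the *padding*, and we write $w=w_{\rm core}+w_{\rm pad}$. Define
$$U=\{w:\ w_{\rm pad}=0,\ \text{and for some }\xi\in\mathbb R^\nu,\ u^\pm_{\{i,j\}}=\xi_i\pm\xi_j\text{ for all }i<j\},$$
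$$\phi(w)=\sum_{e\text{ edge of }H}u_e^0\big((u_e^+)^2-(u_e^-)^2\big).$$
Let $P$ be the orthogonal projector onto $U^\perp$. It is rational, maps the core into itself, and is the identity on the padding. Let $\phi^*$ be the maximum of $\phi$ over unit vectors of $U$.

**Lemma 3.1.** *We have $\phi^*=\frac1{\nu-1}\sqrt{\frac8{27}(1-1/\omega)}$, and different clique numbers give values at least $\nu^{-3}/4$ apart. Moreover, every unit vector $v\in\mathbb R^n$ satisfies $|\phi(v)|\le1$ and $\phi(v)\le\phi^*+3\|Pv\|$.*

*Proof.* On $U$ we have $\phi=4\sum_{\rm edges}u^0_{\{i,j\}}\xi_i\xi_j$ and $\|w\|^2=\|u^0\|^2+2(\nu-1)\|\xi\|^2$. The theorem of Motzkin & Straus (1965) states that
$$\max_{\|\xi\|=1}\sum_{\rm edges}\xi_i^2\xi_j^2=\tfrac12(1-1/\omega).$$
By Cauchy–Schwarz, the maximum of $\phi$ over unit vectors of $U$ with $\|u^0\|=\varrho$ is therefore $\frac{2\varrho(1-\varrho^2)}{\nu-1}\sqrt{(1-1/\omega)/2}$. Taking $\varrho=1/\sqrt3$ gives the formula. The separation holds because consecutive values of $\sqrt{1-1/\omega}$ differ by at least $1/(2\nu^2)$.

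On the unit ball, $|\phi|\le1$ and $\|\nabla\phi\|\le3$. Hence $\phi(v)\le\phi(v-Pv)+3\|Pv\|\le\phi^*+3\|Pv\|$. ∎

Now let $n\ge\nu^{14}$. Put $\eta=h\nu^{-14}$, and let $\sigma$ be a power of two with
$$\sigma^2\le\eta+1/n\le4\sigma^2.$$
Thus $\sigma=O(\nu^{-7})$ and $\eta\le4\sigma^2$. We build a two-price instance with parameter $\eta$ from five groups of providers. Each group is replicated so that it makes up one fifth of the sample. Below, $\mathbf e_j$ is the $j$th coordinate vector.

| Group | Providers | $x$ | $y$ | $z$ | Cheap features |
|---|---|---|---|---|---|
| 1 | one | $0$ | $1$ | $1$ | none |
| 2 | one | $0$ | $0$ | $1$ | the padding |
| 3 | $j\le D$ | $P\mathbf e_j$ | $0$ | $0$ | none |
| 4 | $j\le n$ | $P\mathbf e_j$ | $0$ | $0$ | none |
| 5 | $(j,\pm)$, $j\le D$ | $\pm\sigma\mathbf e_j$ | $-1$ | $0$ | $u_e^\pm$ if coordinate $j$ is $u_e^0$ for an edge $e$; otherwise none |

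**Lemma 3.2.** *Let $\nu$ be sufficiently large. If $w$ is $\nu^{-29}\epsilon_*$ optimal for this instance, then $w\neq0$ and*
$$|\phi(w/\|w\|)-\phi^*|=O(\nu^{-7/2}).$$

*Proof.* We first expand $F$ at an arbitrary $w$. Put
$$s=\|w\|^2,\qquad\tau=\frac1{1+s},\qquad\tau'=\frac1{1+s+\eta\|w_{\rm pad}\|^2}.$$
By (1), the mean losses of Groups 1 to 4 are
$$\tau^2,\qquad(1-\tau')^2,\qquad\tau^2\|Pw_{\rm core}\|^2/D,\qquad\tau^2\|Pw\|^2/n.$$

Provider $(j,\pm)$ of Group 5 has loss $(1\pm\sigma w_j\tau_{j\pm})^2$, where $\tau_{j\pm}\in[\tau/(1+\eta),\tau]$ is the reciprocal of its denominator in (1). If coordinate $j$ is $u_e^0$ for an edge $e$, then
$$\tau_{j+}-\tau_{j-}=-\eta\,\tau_{j+}\tau_{j-}\big((u_e^+)^2-(u_e^-)^2\big).$$
Otherwise the difference is zero. Since $\tau^2s\le1$ and $\tau^2s^{3/2}\le1$, the mean loss of Group 5 is, uniformly in $w$,
$$1-\frac{\sigma\eta\tau^2}D\phi(w)+\frac{\sigma^2\tau^2}D\|w_{\rm core}\|^2+O(\sigma\eta^2+\sigma^2\eta).$$
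Adding the five groups gives
$$5F(w)=\Phi(s)+\Pi(w)-\frac{\sigma\eta\tau^2}D\phi(w)+O(\sigma^2\eta),\tag{2}$$
where
$$\Phi(s)=\tfrac32+2(\tau-\tfrac12)^2+\sigma^2\tau^2s/D,$$
$$\Pi(w)=(1-\tau')^2-(1-\tau)^2+\tau^2\left(\frac{\|Pw_{\rm core}\|^2}D+\frac{\|Pw\|^2}n-\frac{\sigma^2\|w_{\rm pad}\|^2}D\right).$$
The function $\Pi$ vanishes on $U$ and is everywhere at least $-\sigma^2$.

Now let $w$ be as in the statement. Since $\sigma\ge\frac12\nu^{-7}\sqrt{h+1/n}$, its error is at most $\sigma\eta\nu^{-7}$. By (2), unit vectors of $U$ have $5F=\frac32+O(\sigma^2)$, while
$$5F(w)\ge\tfrac32+2(\tau-\tfrac12)^2-O(\sigma^2).$$
Hence $s\in[\frac12,2]$ for large $\nu$.

In this range $\tau\le\frac23$ and $\tau/2\le\tau'\le\tau$, so
$$(1-\tau')^2-(1-\tau)^2=\eta\|w_{\rm pad}\|^2\tau\tau'(2-\tau-\tau')\ge\tfrac13\eta\tau^2\|w_{\rm pad}\|^2.$$
We have $\eta/3+1/n\ge\sigma^2/3$ and $\sigma^2\le1/D\le1/12$. Together with $\|Pw\|^2=\|Pw_{\rm core}\|^2+\|w_{\rm pad}\|^2$, these give
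$$\Pi(w)\ge\tfrac14\sigma^2\tau^2\|Pw\|^2.$$

Let $v=w/\sqrt s$, and let the unit vector $v^*\in U$ attain $\phi^*$. Compare $w$ with $\sqrt s\,v^*$ in (2). The terms $\Phi(s)$ cancel, leaving
$$\frac{\sigma^2\tau^2s}4\|Pv\|^2+\frac{\sigma\eta\tau^2s^{3/2}}D\big(\phi^*-\phi(v)\big)\le O(\sigma\eta\nu^{-7}).$$
Dropping the first term gives $\phi(v)\ge\phi^*-O(\nu^{-5})$. Using instead $\phi^*-\phi(v)\ge-1$ gives $\|Pv\|^2=O(\eta/\sigma)=O(\nu^{-7})$. Lemma 3.1 then yields $\phi(v)\le\phi^*+O(\nu^{-7/2})$. ∎

**Theorem 3.3.** *Let $h=h(n)\in(0,1]$ be rational and computable in time polynomial in $n$. Consider two-price instances with $n$ features and spread $h(n)$.*

1. *For every fixed $\delta>0$, finding an $n^{-\delta}h\sqrt{h+1/n}$ optimal solution is NP-hard.*
2. *Under ETH, no polynomial time algorithm finds a $(\log_2n)^{-30}h\sqrt{h+1/n}$ optimal solution.*

*Randomized polynomial time algorithms are excluded under $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and randomized ETH, respectively.*

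*Proof.* The instance is built deterministically in time polynomial in $n$. By Lemmas 3.1 and 3.2, for large $\nu$ the clique number can be read off from any $\nu^{-29}\epsilon_*$ optimal solution.

For the first claim take $n=\nu^{14+\lceil29/\delta\rceil}$. For the second take $n=2^{\lceil\nu^{29/30}\rceil}$. In both cases the stated error is at most $\nu^{-29}\epsilon_*$. The clique number would then be computed in polynomial time or in time $2^{o(\nu)}$, respectively. ∎

In particular, for $h$ of order $n^{-\alpha}$ with $0<\alpha\le1$, error $h^{3/2+\delta}$ is NP-hard for every $\delta>0$. Exact solution is NP-hard even for $h=2^{-n}$.

### 3.2 The Running Time at Fixed Spread

For fixed $h$, Theorem 3.3 says nothing about constant accuracy. We now use the second order effect of the costs, which is present even when $X=0$.

Take a graph of maximum degree at most $\Delta$ whose vertices are partitioned into $k$ independent sets of size $r$, called *blocks*. Let $B$ be its adjacency matrix divided by $\Delta$, with $r\times r$ submatrices $B_{jj'}$. Put
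$$\psi=\frac1{kr}\min_{\alpha\in\{\pm1\}^{kr}}\alpha^\top B\alpha.$$
The game has one feature for each pair $(j,\alpha)\in[k]\times\{\pm1\}^r$, so $n=k2^r$.

Fix a small rational $\lambda>0$. Define two distributions of vectors $c\in\{\pm1\}^n$:

1. $c_{j\alpha}$ is a uniform random sign depending only on $j$, independently across blocks.
2. $c_{j\alpha}=\mathrm{sign}(\alpha^\top\xi_j)$, where $(\xi_1,\dots,\xi_k)\sim\mathcal N(0,I-\lambda B)$.

Draw $T=O(k^2\lambda^{-4}\log n)$ vectors from each distribution. By Hoeffding's inequality, with probability at least $0.99$, both empirical second moment matrices are within $\lambda^2/k$ of their expectations in every entry. We call such a sample *good*.

Each sampled $c$ gives two providers, whose cheap features are $\{c=1\}$ and $\{c=-1\}$ respectively. All providers have $x=0$ and $z=1$. Those from the first distribution have $y=1$, and those from the second have $y=0$. The price parameter is $\eta=\lambda^2h$.

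**Lemma 3.4.** *If $\lambda$ is sufficiently small and the sample is good, then*
$$F^*=\frac14+\frac{\eta^2}{64k}\left(1+\frac{\lambda\psi}\pi+O(\lambda^2)\right).$$

*Proof.* For $w\ne0$, let $s=\|w\|^2$ and $p_{j\alpha}=w_{j\alpha}^2/s$. Let $\mu_j=\sum_\alpha p_{j\alpha}$. Let $\bar\alpha_j\in[-1,1]^r$ be the mean of $\alpha$ under $p$ conditioned on block $j$, chosen arbitrarily if $\mu_j=0$. Note that $\|\mu\|^2\ge1/k$.

Let $Q_1$ and $Q_2$ denote $\mathbb E(c^\top p)^2$ under the two distributions. Then $Q_1=\|\mu\|^2$. To bound $Q_2$, put
$$W_{jj'}=\mathbf 1^\top B_{jj'}\mathbf 1/r,\qquad M_{jj'}=\bar\alpha_j^\top B_{jj'}\bar\alpha_{j'}/r.$$
The symmetric matrix $W$ has row sums at most one and dominates $M$ entrywise in absolute value. Hence $\|W\|,\|M\|\le1$.

The signs of two centered jointly Gaussian variables with correlation $x$ have correlation $\frac2\pi\arcsin x$. Since $B_{jj}=0$, for $j\ne j'$ this gives
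$$\mathbb E\,c_{j\alpha}c_{j'\alpha'}=-\frac{2\lambda}{\pi r}\alpha^\top B_{jj'}\alpha'+O(\lambda^3W_{jj'}).$$
Bounding correlations within a block by one, we get
$$Q_2\le\|\mu\|^2-\frac{2\lambda}\pi\mu^\top M\mu+O(\lambda^3)\|\mu\|^2.\tag{3}$$
Equality holds, up to the error term, if $p$ uses only one feature of each block. On a good sample, the empirical versions $\hat Q_1,\hat Q_2$ differ from $Q_1,Q_2$ by at most $\lambda^2\|\mu\|^2$. In particular, both are $O(\|\mu\|^2)$.

The two providers associated with $c$ have denominators $(1\pm\rho\,c^\top p)/\tau$ in (1), where
$$\tau=\frac1{1+(1+\eta/2)s},\qquad\rho=\frac{\eta(1-\tau)}{2+\eta}.$$
For $|\zeta|\le\frac12$, averaging over the two signs turns $(1\pm\zeta)^{-1}$ into $1+\zeta^2+O(\zeta^4)$, and $(1\pm\zeta)^{-2}$ into $1+3\zeta^2+O(\zeta^4)$. Therefore
$$2F(w)=\tfrac12+2(\tau-\tfrac12)^2+\rho^2\left[3\tau^2\hat Q_1-(2\tau-3\tau^2)\hat Q_2+O(\eta^2)\|\mu\|^2\right].$$
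The last summand is $O(\eta^2)$, and $F(0)=\frac12$. So the infimum is unchanged if we restrict to $\tau=\frac12+O(\eta)$. On this range, since $\eta\le\lambda^2$,
$$2F(w)=\tfrac12+2(\tau-\tfrac12)^2+\frac{\eta^2}{64}\left[3Q_1-Q_2+O(\lambda^2)\|\mu\|^2\right].\tag{4}$$

Write $\mu=\mathbf 1/k+\delta$ with $\delta\perp\mathbf 1$. The form $\alpha^\top B\alpha$ is multilinear, so its minimum over the solid cube is attained at a vertex. Thus $\mathbf 1^\top M\mathbf 1\ge k\psi$, and
$$\mu^\top M\mu\ge\psi/k-2\|\delta\|/\sqrt k-\|\delta\|^2.$$
By (3), for small $\lambda$ the bracket in (4) is at least
$$\frac{2+2\lambda\psi/\pi-O(\lambda^2)}k+\|\delta\|^2-\frac{2\lambda\|\delta\|}{\sqrt k}.$$
The last two terms sum to at least $-\lambda^2/k$, which proves the lower bound on $F^*$.

For the upper bound, take a minimizing assignment $(\alpha_1,\dots,\alpha_k)$. Put mass $1/k$ on each feature $(j,\alpha_j)$, and choose $s$ so that $\tau=\frac12$. Then (3) holds with equality and (4) gives the stated value. ∎

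**Theorem 3.5.** *Under randomized Gap-ETH, there is a constant $c_0>0$ with the following property. For every fixed rational $h\in(0,1]$ and every fixed $\epsilon\in(0,c_0h^2]$, no randomized algorithm finds $\epsilon$ optimal solutions of two-price instances with spread $h$ in time $O(N^{c_0h^2/\epsilon})$.*

*Proof.* Take a graph on $\nu$ vertices as in Lemma 2.3. We fix $\lambda$ below in terms of $\Delta$ and $\beta$. Put
$$k=\lfloor\lambda^6h^2/\epsilon\rfloor,\qquad r=\lceil2\nu/k\rceil.$$
If $c_0$ is small, then $k\ge2(\Delta+1)$. Color the graph greedily with $\Delta+1$ colors, and cut each color class into as few sets of size at most $r$ as possible. This gives at most $\nu/r+\Delta+1\le k$ independent sets. Add isolated vertices to obtain exactly $k$ blocks of size $r$. For large $\nu$ we have $kr\le3\nu$.

Build the game above. We have $\epsilon\le\lambda^2\eta^2/k$. By Lemma 3.4, on a good sample the value of an $\epsilon$ optimal solution determines $\psi$ within $O(\lambda)$. The maximum cut equals half the number of edges minus $\Delta kr\psi/4$, so it is determined within $O(\lambda\Delta\nu)$. Fix $\lambda$ so that this is at most $\beta\nu$.

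For fixed $k$, the instance has $N\le2^{2\nu/k}\mathrm{poly}(\nu)$. Since $h^2/\epsilon\le2k\lambda^{-6}$, building the instance, solving it and evaluating the solution take total time
$$2^{O(1/k+c_0\lambda^{-6})\nu}\,\mathrm{poly}(\nu).$$
A constant number of repetitions restores success probability $2/3$. For small enough $c_0$, this contradicts Lemma 2.3. ∎

## 4. Complexity and Algorithms

We now give algorithms that match Theorem 3.3 up to a polylogarithmic factor, and Theorem 3.5 up to a constant in the exponent. Both work on one latitude of the SCLS sphere at a time.

Write $w=(\tan t)v$ with $\|v\|=1$. This corresponds to $\tilde\alpha=-\cos2t$. Put $d_i=z_i-y_i$ and
$$a_i(v)=\sin t\cos t\;x_i^\top v-z_i\cos^2t,\qquad b_i(v)=\sin^2t\;v^\top E_iv.$$
Then $|a_i|,|d_i|\le2$ and $0\le b_i\le1$, and $F(w)$ equals
$$f_t(v)=\frac1m\sum_i\ell_i(a_i(v),b_i(v)),\qquad\ell_i(a,b)=\Big(\frac a{1+hb}+d_i\Big)^2.$$
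For vectors in $\mathbb R^m$ we write $\|\cdot\|_m=\|\cdot\|/\sqrt m$.

**Lemma 4.1.** *A uniform grid of $O(1+\epsilon^{-1/2})$ points in $(-\pi/2,\pi/2)$ contains a $t$ with $\min_vf_t(v)\le F^*+\epsilon$.*

*Proof.* The function $f_t(v)$ is smooth and $\pi$-periodic for $t\in\mathbb R$, and $|\partial_t^2f_t(v)|=O(1)$. By continuity, its minimum over $(t,v)$ is $F^*$. At a minimizer $\partial_tf_t(v)=0$, so moving $t$ by $\delta$ costs $O(\delta^2)$. ∎

Given $\bar a\in[-2,2]^m$ and $\bar b\in[0,1]^m$, we linearize in $b$ only:
$$q(v)=\frac1m\sum_i\Big[\ell_i(a_i(v),\bar b_i)+\partial_b\ell_i(\bar a_i,\bar b_i)\,(b_i(v)-\bar b_i)\Big].\tag{5}$$
This is a quadratic polynomial in $v$.

**Lemma 4.2.** *On $[-2,2]\times[0,1]$ we have $|\partial_b\ell_i|\le16h$. For every unit vector $v$,*
$$|f_t(v)-q(v)|\le12h\,\|a(v)-\bar a\|_m\|b(v)-\bar b\|_m+20h^2\|b(v)-\bar b\|_m^2.$$

*Proof.* With $u=1/(1+hb)\le1$, we have $\partial_b\ell_i=-2h(a^2u^3+ad_iu^2)$. This gives the first bound. Differentiating again gives $|\partial_a\partial_b\ell_i|\le12h$ and $|\partial_b^2\ell_i|\le40h^2$. Expand $\ell_i(a,b)$ in $b$ around $\bar b_i$, replace $a$ by $\bar a_i$ in the first derivative, and average over $i$ using Cauchy–Schwarz. ∎

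### 4.1 The Linearized SCLS Method

Let $f_t^0(v)=\|a(v)+d\|_m^2$ be the objective with equal costs. Its near minimizers on the sphere may be far apart, but they make similar predictions.

**Lemma 4.3.** *If $v$ and $v'$ are both $\delta$ optimal for $f_t^0$ on the unit sphere, then $\|a(v)-a(v')\|_m\le2\sqrt{\delta+1/n}$.*

*Proof.* Let $v_0$ minimize $f_t^0$ over the unit ball. For every $v$ in the ball,
$$f_t^0(v)-f_t^0(v_0)=\nabla f_t^0(v_0)^\top(v-v_0)+\|a(v)-a(v_0)\|_m^2\ge\|a(v)-a(v_0)\|_m^2.\tag{6}$$

We claim that the minimum over the sphere is at most $f_t^0(v_0)+1/n$. This is clear if $\|v_0\|=1$. Otherwise the gradient at $v_0$ vanishes. Since $\mathrm{tr}(X^\top X/m)\le1$, there is a unit vector $e$ with $\|Xe\|_m^2\le1/n$ and $e^\top v_0\ge0$. Some point $v_0+\varrho e$ with $0\le\varrho\le1$ lies on the sphere, and the equality in (6) proves the claim.

By (6), both $a(v)$ and $a(v')$ are within $\sqrt{\delta+1/n}$ of $a(v_0)$. ∎

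**Algorithm 1 (Linearized SCLS).** For each $t$ in the grid of Lemma 4.1 with accuracy $\epsilon_*$:

1. Find an $\epsilon_*$ optimal point $\bar v$ of $f_t^0$ on the sphere.
2. Form (5) with $\bar a=a(\bar v)$ and $\bar b=0$.
3. Find an $\epsilon_*$ optimal point $\hat v$ of $q$ on the sphere, and record $(\tan t)\hat v$.

Return the recorded vector with the smallest value of $F$.

**Theorem 4.4.** *Under Assumption 2.1, Algorithm 1 uses $\tilde O(N/\epsilon_*)$ operations and, with high probability, returns an $O(h\sqrt{h+1/n})$ optimal solution.*

*Proof.* Fix $t$, and let $v^*$ minimize $f_t$. By Lemma 4.2, both $f_t$ and $q$ are within $16h$ of $f_t^0$ on the sphere. Since $\epsilon_*\le2h$, each of $\bar v,\hat v,v^*$ is $34h$ optimal for $f_t^0$.

By Lemma 4.3, $a(\hat v)$ and $a(v^*)$ are within $12\sqrt{h+1/n}$ of $\bar a$. At both $\hat v$ and $v^*$, Lemma 4.2 then gives
$$|f_t-q|\le144\epsilon_*+20h^2\le164\epsilon_*.$$
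Hence $f_t(\hat v)\le f_t(v^*)+329\epsilon_*$, and Lemma 4.1 gives the error bound.

There are $O(\epsilon_*^{-1/2})$ subproblems. Their Hessians and linear terms have norm $O(1)$, and each Hessian-vector product costs $O(N)$. Lemma 2.2 gives the operation count. ∎

### 4.2 The Approximation Scheme

To go below $\epsilon_*$, we guess the expansion point in (5) more accurately and penalize departures from it. This needs two lemmas, whose proofs are deferred to Appendix A. The first is a constructive form of Sudakov's covering bound.

**Lemma 4.5.** *Let $K$ be a compact convex subset of the unit ball of $\mathbb R^m$. Suppose $\mathbb E\max_{p\in K}g^\top p\le R$ for a standard Gaussian vector $g$, where $R\ge1$. For $0<\delta\le1$, using $O(\log(2/\delta))$ projections onto $K$, one can sample $\bar p\in K$ such that every fixed $p^*\in K$ satisfies*
$$\Pr(\|\bar p-p^*\|\le\delta)\ge\exp(-O(R^2/\delta^2)).$$

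**Lemma 4.6.** *Let $\tilde q$ be any quadratic polynomial, let $\theta>0$, and let $G(v)=\tilde q(v)+\theta\|b(v)-\bar b\|_m^2$. For every integer $k\ge1$, a $4\theta/k$ optimal point of $G$ on the unit sphere can be found by solving $O((2n)^k)$ SDPs of polynomial size, with polynomial additional work for each.*

We treat projections and SDPs as exact. Solving them to inverse polynomial accuracy changes only the constants.

**Theorem 4.7.** *Let $\chi=h^2+h/\sqrt{\ln(2n)}$. Under Assumption 2.1, for every $\epsilon\in(0,1)$, a randomized algorithm finds an $\epsilon$ optimal solution in $n^{O(\chi/\epsilon)}\,\mathrm{poly}(N,1/\epsilon)$ operations.*

*Proof.* Put $L=\ln(2n)$. Fix $t$ and an integer $k\ge1$, and let $v^*$ minimize $f_t$. Consider the convex sets
$$K_a=\{Xv/\sqrt m:\|v\|\le1\},\qquad K_b=\{(\mathrm{tr}\,E_iZ)_{i\le m}/\sqrt m:Z\succeq0,\ \mathrm{tr}Z=1\}.$$
Both lie in the unit ball. Lemma 4.5 applies to $K_a$ with $R=1$, since $\mathbb E\|X^\top g\|\le\|X\|_F\le\sqrt m$. It applies to $K_b$ with $R=\sqrt{2L}$, by the Gaussian series bound (Tropp, 2015, Theorem 4.6.1)
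$$\mathbb E\,\lambda_{\max}\Big(\sum_ig_iE_i\Big)\le\Big(2\,\Big\|\sum_iE_i^2\Big\|\ln n\Big)^{1/2}.$$
Sample independently from the two sets, and apply the affine maps that define $a$ and $b$. With probability $n^{-O(k)}$ this gives $\bar a\in[-2,2]^m$ and $\bar b\in[0,1]^m$ with
$$\|a(v^*)-\bar a\|_m^2\le\frac1{kL},\qquad\|b(v^*)-\bar b\|_m^2\le\frac1k.\tag{7}$$

With $q$ from (5), define
$$G(v)=q(v)+6h\sqrt L\,\|a(v)-\bar a\|_m^2+20\chi\,\|b(v)-\bar b\|_m^2.$$
By Lemma 4.2 and the AM–GM inequality, the last two terms together bound $|f_t-q|$. Thus $f_t\le G$ on the sphere, and (7) gives $G(v^*)\le f_t(v^*)+52\chi/k$.

The first two terms of $G$ form a quadratic polynomial. Lemma 4.6 with $\theta=20\chi$ therefore yields a unit vector $v$ with
$$f_t(v)\le f_t(v^*)+132\chi/k.$$
Take $k=\lceil264\chi/\epsilon\rceil$. Repeat the procedure $n^{O(k)}$ times at every point of the grid for accuracy $\epsilon/2$, and return the best candidate. ∎

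### 4.3 Time Complexity Comparisons

The simplest approach is to ignore the cost differences and solve the SCLS. By Lemma 4.2 this loses at most $32h$.

A loss of order $h$ does occur. Take two providers with $x=0$ and $z=1$. The first has $y=1$ and $C=I$, and the second has $y=0$ and $C=I+h\mathbf e_1\mathbf e_1^\top$. Every unit vector solves the equal cost game, but $F(\mathbf e_1)-F(\mathbf e_2)\ge h/12$.

| Method | Error | Operations | Lower bound |
|---|---|---|---|
| SCLS, ignoring the differences | $O(h)$ | $\tilde O(N/\sqrt h)$ | its error can be $h/12$ |
| Algorithm 1 | $O(\epsilon_*)$ | $\tilde O(N/\epsilon_*)$ | $n^{-\delta}\epsilon_*$ is NP-hard |
| Theorem 4.7, with $h,\epsilon$ fixed and $n\ge e^{1/h^2}$ | $\epsilon$ | $N^{O(1+h^2/\epsilon)}$ | $N^{\Omega(h^2/\epsilon)}$ for $\epsilon\le c_0h^2$, under randomized Gap-ETH |

Theorem 4.7 also explains why Theorem 3.3 contains a factor that tends to zero with $n$. For constant $h$, any constant fraction of $\epsilon_*$ is achievable in randomized polynomial time.

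## 5. Conclusion

The tractability of the SPG-LS depends on the providers sharing a cost, and we have quantified this dependence. On normalized data with spread $n^{-O(1)}\le h\le1$, the best error achievable in randomized polynomial time is $h\sqrt{h+1/n}$ up to a polylogarithmic factor, assuming randomized ETH. Two quadratic problems on the sphere per latitude suffice to reach it. At fixed spread and small $\epsilon/h^2$, the optimal running time exponent is $\Theta(h^2/\epsilon)$ under randomized Gap-ETH. We have not determined the best power of the logarithm in Theorem 3.3, or the dependence on spreads larger than one.

## Appendix A. Deferred Proofs

### A.1 Proof of Lemma 4.5

Start with any $p\in K$ and $r=2$. While $r>\delta$, replace $p$ by
$$p'=\mathrm{Proj}_K(p+\varsigma g),\qquad\varsigma=r^2/(8R),$$
using a fresh standard Gaussian vector $g$, and then halve $r$. We bound the probability that $\|p'-p^*\|\le r/2$, given $\|p-p^*\|\le r$.

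First suppose $p=p^*$. The optimality condition for the projection gives $\|p'-p^*\|^2\le\varsigma g^\top(p'-p^*)$. The right side has expectation at most $\varsigma R=r^2/8$. By Markov's inequality, the event has probability at least $\frac12$.

For general $p$, the likelihood ratio of $\mathcal N(p^*,\varsigma^2I)$ to $\mathcal N(p,\varsigma^2I)$ has second moment $\exp(\|p-p^*\|^2/\varsigma^2)$ under the latter law. By Cauchy–Schwarz, the event has probability at least
$$\tfrac14\exp(-64R^2/r^2)\ge\exp(-70R^2/r^2).$$
Over the radii used, $\sum r^{-2}\le\frac43\delta^{-2}$. Multiplying the conditional probabilities proves the lemma. ∎

### A.2 Proof of Lemma 4.6

Let $\mathcal M=\{(\mu,Z):Z\succeq\mu\mu^\top,\ \mathrm{tr}Z=1\}$. Define $G(\mu,Z)$ by substituting $\mu$ for $v$ and $Z$ for $vv^\top$ in $\tilde q$ and in each $b_i$. This is a convex function on the compact convex set $\mathcal M$, and $G(v,vv^\top)=G(v)$.

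*Rounding.* Given $(\mu,Z)\in\mathcal M$, work in an eigenbasis of $\Sigma=Z-\mu\mu^\top$. Choose independent coordinates $v_j\in\{\pm(\mu_j^2+\Sigma_{jj})^{1/2}\}$ with means $\mu_j$. Then $\|v\|=1$ always, $\mathbb Ev=\mu$, and $\mathbb Evv^\top=Z$.

Let $E'$ be the off-diagonal part of $E_i$ in this basis. It is the difference of two matrices between $0$ and $I$, so $\|E'\|\le1$. The diagonal part contributes a constant to $v^\top E_iv$. By independence,
$$\mathrm{Var}(v^\top E_iv)=4\mu^\top E'\Sigma E'\mu+2\,\mathrm{tr}(E'\Sigma E'\Sigma)\le4\|\Sigma\|(\|\mu\|^2+\mathrm{tr}\Sigma)=4\|\Sigma\|.$$
Consequently
$$\mathbb E\,G(v)\le G(\mu,Z)+4\theta\|\Sigma\|.\tag{8}$$
Since $G$ is a polynomial of degree four, the method of conditional expectations finds, in polynomial time, a unit vector whose value is at most the right side.

*Branching.* For a center $u\in\mathbb R^n$, put
$$S_u(\mu,Z)=Z-\mu u^\top-u\mu^\top+uu^\top=\Sigma+(\mu-u)(\mu-u)^\top.$$
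This matrix is affine in $(\mu,Z)$ and dominates $\Sigma$. Solve the SDP
$$V_u=\min_{(\mu,Z)\in\mathcal M}\ G(\mu,Z)+4\theta\,\lambda_{\max}(S_u(\mu,Z)).$$
By (8), its solution rounds to a unit vector of value at most $V_u$.

The minimax theorem gives a dual solution $Y\succeq0$ with $\mathrm{tr}Y=1$ and $V_u=\min_{\mathcal M}[G+4\theta\,\mathrm{tr}(YS_u)]$. If $v^*$ minimizes $G$ on the sphere, it follows that
$$V_u\le G(v^*)+4\theta\,(v^*-u)^\top Y(v^*-u).$$
If the last quadratic form is at most $1/k$, the rounded vector is $4\theta/k$ optimal. Otherwise, fix an orthonormal eigenbasis of $Y$. One of its $2n$ signed vectors $e$ satisfies $e^\top(v^*-u)>1/\sqrt k$, and hence
$$\|v^*-(u+e/\sqrt k)\|^2<\|v^*-u\|^2-1/k.$$

Start at $u=0$, and explore all $2n$ such moves from every center down to depth $k$. The squared distance to $v^*$ starts at one, so it cannot fall by more than $1/k$ on each of $k$ consecutive moves. Some explored center therefore yields a $4\theta/k$ optimal vector, and we return the best vector found. ∎
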